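# The Complexity of Lifted Marginal MAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference answers queries about a relational probabilistic model in time polynomial in the number $n$ of individuals. For Markov logic networks with two logical variables, this is always possible for both marginal probabilities and joint MAP. We show that the guarantee fails for marginal MAP, in which some predicates are maximized and the others are summed out. We construct one two-variable network, with no quantifiers, hard constraints or evidence, whose marginal MAP problem is as hard as that of any network with any number of variables. It is not liftable unless every tally language in $\mathrm{NP}^{\mathrm{PP}}$ is in P, and barring that collapse no effective system of lifting rules is complete. We also give a polynomial-time variational algorithm that approximates marginal MAP within a factor $n^{O(\log n)}$ on every quantifier-free two-variable network. Substituting joint MAP can lose a factor $2^{\Omega(n)}$.

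## 1 Introduction

Relational models such as Markov logic networks describe a large population by a few weighted logical formulas (Richardson and Domingos, 2006). Grounding the formulas usually produces a dense graphical model. *Lifted* algorithms avoid this cost by treating interchangeable individuals together (Poole, 2003). A task is *domain-liftable*, or simply liftable, for a fixed model if it can be solved in time polynomial in the population size.

Three tasks are standard. *Marginal inference* sums over all ground atoms, and *joint MAP* maximizes over all of them. *Marginal MAP* maximizes over the predicates of interest and sums over the rest. It is the appropriate query when, for example, we want the most probable friendship graph and each person has a hidden trait. On ground models it is $\mathrm{NP}^{\mathrm{PP}}$-complete (Park and Darwiche, 2004).

A central result of the area is that the first two tasks are liftable whenever every formula has at most two logical variables (Van den Broeck, 2011; Niepert and Van den Broeck, 2014). To our knowledge, it has remained open whether the same holds for the third. Ground hardness does not decide the question, since the first two tasks are also hard on ground models.

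**Contributions.** We answer the question negatively, assuming $\mathrm E\ne\mathrm{NE}$. Unconditionally, we give a two-variable network for which marginal MAP is liftable if and only if it is liftable for *every* Markov logic network. Thus two variables are already as hard as any number of them. We then show that the two-variable restriction does permit good approximation. A free energy over a constant number of blocks of individuals gives the optimal log-value, and a configuration nearly attaining it, up to $O(\log^2 n)$. The error is $O(\log n)$ on a natural subclass, where we also rule out a fully polynomial approximation scheme unless $\mathrm{EXP}=\mathrm{NEXP}$.

**Related Work.** The closest work is that of Sharma et al. (2018), who introduced lifting rules for marginal MAP. Their rules require syntactic conditions that a two-variable network need not satisfy. For marginal inference, liftability extends to two-variable formulas with quantifiers (Van den Broeck et al., 2014) and counting quantifiers (Kuželka, 2021). Jaeger (2015) proved lower bounds under $\mathrm E\neq\mathrm{NE}$ when the number of variables is unrestricted, and Beame et al. (2015) gave a hard counting problem with three variables. Like those authors, we encode a computation in a logical structure. The new step is to check that structure with only two variables. Our approximation restricts the variational form of marginal MAP of Liu and Ihler (2013). Its analysis adapts the induction of Sauer (1972) and Shelah (1972), of which Natarajan (1989) and Daniely et al. (2015) gave multivalued versions.

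Section 2 fixes notation. Section 3 constructs the universal network. Section 4 develops the approximation algorithm, and Section 5 proves a limit on approximation. Section 6 lists the remaining questions.

## 2 Background

### 2.1 Markov Logic Networks

A *network* is a finite set of function-free first-order formulas, each with a rational multiplicative weight $\omega\ge0$. A world assigns truth values to all ground atoms over $n$ individuals. Its weight is the product of $\omega$ over all true groundings of all formulas. A formula with $\omega=0$ is a *hard constraint*, and a network without such formulas is *soft*.

In a *two-variable network*, the formulas are quantifier-free. They use only the variables $x,y$, unary and binary predicates, and possibly equality.

### 2.2 Marginal MAP Problems

The predicates are divided into *max* and *sum* predicates. A *configuration* $G$ assigns all max atoms, and $Z(G)$ is the total weight of the worlds that extend it. Given $n$ in unary, the marginal MAP problem asks for a configuration attaining
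$$Z_n^*=\max_G Z(G).$$
The network is fixed, and constants in $O(\cdot)$ may depend on it. From now on, a network is called *liftable* if this problem can be solved in polynomial time.

**Pairwise Form.** Consider a two-variable network and $n\ge2$. A *state* assigns all atoms that mention a single individual. A *color* assigns all max atoms over an ordered pair of distinct individuals, including the atoms that mention only one of them. Let $S$ be the set of states, $q=|S|$, and $\Gamma$ the set of colors. Write $\bar c$ for the color $c$ with the pair reversed, and $c_{ij}$ for the color that $G$ gives to $(i,j)$.

Once the states are fixed, the remaining sum atoms can be summed separately on each pair. Hence
$$
Z(G)=\sum_{\sigma\in S^n}\ \prod_i w(\sigma_i)\prod_{i<j}W_{c_{ij}}(\sigma_i,\sigma_j)\tag{1}
$$
for fixed nonnegative rational tables with $W_c(s,t)=W_{\bar c}(t,s)$. We set $W_c(s,t)=0$ if $c$ contradicts $s$ or $t$.

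Conversely, choose max predicates, any finite set $S$ of hidden states, and nonnegative rational tables with this symmetry. Suppose that $W_c(s,s)$ is a rational square whenever $c=\bar c$. Then (1) is realized by a two-variable network whose sum predicates are unary.

To see this, map the truth assignments of a few unary predicates onto $S$, and divide $w(s)$ equally among the preimages of $s$. For each complete description of a pair, up to reversal, use that description conjoined with $x\ne y$ as a formula. Give it weight $W$, or $\sqrt W$ if it equals its own reversal. If all entries are positive, the network is soft and equality can be removed: drop $x\neq y$ and cancel the groundings with $x=y$ by one-variable formulas.

Joint MAP is a poor substitute for marginal MAP. Suppose that each individual independently has one max value with hidden weights $(3,0)$ and another with hidden weights $(2,2)$. Then joint MAP loses a factor $(4/3)^n$. The next example shows that the symmetry behind lifted algorithms can also disappear.

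**Example 1 (Hidden Threshold).** *Let $R$ be a max predicate and $H$ a sum predicate. Forbid $\neg R(x,y)\wedge\neg R(y,x)$ and $R(x,y)\wedge H(x)\wedge\neg H(y)$. Any two admissible sets $H$ are nested, so $Z(G)\le n+1$, with equality exactly when $R$ is a reflexive linear order. Thus no two individuals are interchangeable in any optimal configuration.*

### 2.3 Grids and Tilings

We use sentences $\Theta=\forall x\forall y\forall z\,\psi$, where $\psi$ is quantifier-free and involves only equality and unary and binary max predicates. They always include the following conditions:

1. The relation $<$ is a strict linear order.
2. $\neg\mathrm{Next}(x,x)$, and $\mathrm{Next}(x,y)\wedge\mathrm{Next}(x,z)\to y=z$.
3. If $\mathrm{Next}(x,y)$ and $z\notin\{x,y\}$, then $x<y<z$ or $y<z<x$ or $z<x<y$.
4. $\mathrm{Next}(x,y)\wedge y<x\to\mathrm{Last}(x)\wedge\mathrm{First}(y)$, and $x<y\to\neg\mathrm{Last}(x)\wedge\neg\mathrm{First}(y)$.

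Call $G$ *valid* if it satisfies $\Theta$ and every individual has a Next-successor. Name the individuals of a valid $G$ by $0,\dots,n-1$ in order. Then Next is the cyclic successor, and First and Last mark the two ends.

Further binary predicates can place one tile on each pair $(x,y)$. Constraints on horizontally or vertically adjacent tiles, and on boundary tiles, need only three variables. They can therefore be included in $\Theta$.

Let $\mathrm{viol}(G)$ count the ordered triples of distinct individuals whose induced substructure violates $\Theta$. Let $\mathrm{succ}(G)$ count the unordered pairs on which Next holds in exactly one direction. Define
$$\mathrm{score}(G)=\tfrac12\,\mathrm{succ}(G)-\mathrm{viol}(G).$$

**Lemma 2.** *For $n\ge3$, valid configurations have score $n/2$, and all others have score at most $(n-1)/2$.*

*Proof.* Let $d_x$ be the number of $y\ne x$ with $\mathrm{Next}(x,y)$. By condition 2,
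$$\mathrm{succ}\le\sum_x d_x\le n+\sum_x d_x(d_x-1)\le n+\mathrm{viol}.$$
Hence $\mathrm{score}\le(n-\mathrm{viol})/2$, which settles the case $\mathrm{viol}\geq1$. If $\mathrm{viol}=0$, then $G$ satisfies $\Theta$, and $\mathrm{succ}=n$ exactly when $G$ is valid. ∎

## 3 A Universal Network for Marginal MAP

This section proves the main theorem. For a Boolean circuit $C(u,v)$, let $\#C(u)$ be the number of $v$ with $C(u,v)=1$.

**Theorem 3.** *There is a soft two-variable network $\mathcal U$, without equality and with only unary sum predicates, that has the following property. Let $C_m$ be any family of circuits computable from $1^m$ in polynomial time. Then a maximizer of $\#C_m(u)$ can be found in time polynomial in $m$, using one marginal MAP query to $\mathcal U$.*

*Proof.* We specify $\mathcal U$ in the form (1). It has *control states*, which force an optimal configuration to be the run of a fixed machine, and *counting states*, which count the solutions of formulas printed by that machine.

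**Step 1: the machine.** Let $M$ be a deterministic one-tape machine that starts on a blank tape and runs forever in phases. In phase $j$ it decodes $j=\langle e,m,t\rangle$ by iterated Cantor pairing and runs the $e$-th Turing machine on $1^m$ for $t$ steps. It reads the output as a circuit $C(u,v)$, using a fixed circuit if the output is malformed.

It then computes a CNF $\varphi_j(u,v')$ with three literals per clause, repetitions allowed, such that
$$\#\varphi_j(u)=1+\#C(u).$$
For this, add an input $v_0$, accept when $v_0\wedge C(u,v)$ holds or when $(v_0,v)$ is all zero, and introduce one uniquely determined variable per gate.

The machine allocates a new tape cell to each variable of $\varphi_j$ and *prints* each clause $3(|v'|+1)$ times. To print a clause, it writes marker $k$ in the cell of the $k$-th literal, for $k=1,2,3$, on three spare tracks. A marker records the sign of the literal and whether its variable belongs to $u$ or $v'$. The machine spends one step in a special printing state and then erases the markers. Phase $j$ ends within $\mathrm{poly}(j)$ steps of the start.

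Let the tile at $(x,y)$ describe cells $x-1,x,x+1$ at time $y$, including the head and its state. The sentence $\Theta$ requires that:

- horizontally adjacent tiles overlap consistently;
- each tile determines the center of the tile above it by the transition rule;
- the first row is the initial configuration, cell $-1$ is an end marker, and cell $n$ is blank;
- if the center of the tile at $(x,y)$ holds the head, then $\mathrm{Print}(y)$ holds exactly when the machine is in the printing state.

The head is at position at most $y$ at time $y$, so these conditions describe exactly the first $n$ rows of the run. Add a unary max predicate Val that does not occur in $\Theta$. Valid configurations then exist for all $n\geq3$, and they are unique up to renaming individuals and choosing Val. A marker in cell $x$ at time $y$ always has $x<y$.

**Step 2: counting states.** There are 16 counting states $(\beta,h)\in\{\pm1\}\times\{\pm1\}^3$. Put
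$$w_0(\beta,h)=28-\prod_{k=1}^3(1-2h_k)\in[1,37].$$
Suppose that $\mathrm{Print}(y)$ holds and that $(x,y)$ carries a unique tile, whose center holds marker $k$. Let $\ell_k\in\{\pm1\}$ be the value of the marked literal, with $+1$ meaning true. Its variable takes the value $\mathrm{Val}(x)$ if it belongs to $u$, and $\beta(x)$ otherwise.

The ordered pair $(x,y)$ receives the factor $(2+h_k(y)\ell_k)/3$ for each such marker, and no other factor. The weight of an unordered pair is the product over its two orders, and so lies in $(0,1]$.

Let $Z_{\rm cnt}(G)$ be the sum (1) over counting states alone, with individual weights $w_0$. For every $G$ we have $0\le Z_{\rm cnt}(G)\le 592^n$.

Now let $G$ be valid, with last row at the end of phase $j$. Fix all the values $\beta$ and sum over $h(y)$. If $y$ is not a printing time, the result is $216$. If it is, the result is
$$
\sum_h w_0(\beta,h)\prod_{k=1}^3\frac{2+h_k\ell_k}{3}=\frac{64}{27}\Big(28-\prod_{k=1}^3(1-\ell_k)\Big).
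$$
A violated clause therefore contributes $5/7$ times as much as a satisfied one. Different phases use different cells, and $(5/7)^3<1/2$. Consequently
$$
Z_{\rm cnt}(G)=\kappa_n\prod_{i\le j}Y_i(u_i),\qquad \#\varphi_i(u_i)\le Y_i(u_i)\le\#\varphi_i(u_i)+\tfrac12, \tag{2}
$$
where $u_i$ is read from Val and $\kappa_n\ge1$ does not depend on Val. Every $Y_i$ is at least 1. So if $u_j$ does not maximize $\#\varphi_j$, replacing it by a maximizer increases $Z_{\rm cnt}$ by at least $1/2$.

**Step 3: control states.** Each control state has a *degree*. There is a background state $0$ of degree 0 and a state $*$ of degree 6. There are also states $(p,r,a)$ of degree 4, where $p$ is a structure on $\{0,1,2\}$ in the vocabulary of $\Theta$ that violates $\Theta$, $r\in\{0,1,2\}$, and $a\in\{\pm1\}$.

Let $A_c$ be zero except in two cases:

- $A_c(*,*)=1/2$ if Next holds in exactly one direction in $c$.
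- $A_c((p,r,a),(p,r',a'))=-aa'/2$ if $r\ne r'$ and $c$, ignoring Val, is the color of $(r,r')$ in $p$.

For a small rational $\eta\le1/2$, give control states the weights
$$w(s)=1,\qquad W_c(s,t)=\eta^{\deg s+\deg t}\,\big(1+A_c(s,t)\big).$$
Put $\delta=\eta^{n-1}$. An assignment of control states with total degree $d$ has weight $\delta^d\prod_{i<j}(1+A_{c_{ij}}(\sigma_i,\sigma_j))$. We collect these weights by degree.

For $d<12$, at most two individuals are outside the background. The only possible nonzero $A$ joins two states of degree 4, and it vanishes on summing over a sign. These terms do not depend on $G$.

For $d=12$, there are either two states $*$ or three states of degree 4. The first case contributes $\binom n2+\mathrm{succ}(G)/2$ to the coefficient of $\delta^{12}$. In the second case, expand the product of the three factors $1+A$. A term with one or two factors $A$ is odd in some sign, so it sums to zero. The term with all three is nonzero only if the individuals have the same $p$, have distinct roles $r$, and induce $p$ in those roles. It then equals $-1/8$ for each of the eight choices of signs. The second case therefore contributes a constant minus $\mathrm{viol}(G)$.

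Every remaining assignment has $d\ge14$. At most $d/4$ of its individuals are outside the background, so its weight is at most $(2\eta)^{d(n-1)}\le 2^{14n}\delta^{14}$.

**Step 4: combining the states.** Give counting states the individual weights $\eta^{13}w_0$. Give weight $\eta^{14}$ to any pair consisting of a control state and a counting state. All weights now lie in $(0,1]$. They satisfy the symmetry and square conditions of Section 2.2, so they define a soft network $\mathcal U$ without equality.

An assignment that uses both kinds of state has at least $n-1$ mixed pairs, and hence weight at most $\delta^{14}$. Let $\zeta=2^{14}|S|$, where $S$ is the set of control and counting states. For every configuration,
$$
Z(G)=z_n+\delta^{12}\,\mathrm{score}(G)+\eta^{13n}Z_{\rm cnt}(G)+\mathcal R(G),\tag{3}
$$
where $z_n$ does not depend on $G$, $0\le Z_{\rm cnt}\le\zeta^n$, and $0\le\mathcal R\le\zeta^n\delta^{14}$. Choose $\eta=1/(2\zeta)$. Then
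$$
\frac{\eta^{13n}\zeta^n}{\delta^{12}}=2^{-n}\eta^{12},\qquad
\frac{\zeta^n\delta^{14}}{\eta^{13n}}=2^{-n}\eta^{-14}.
$$
For large $n$, Lemma 2 and (3) show that every maximizer of $Z$ is valid. If its last row ends phase $j$, then its $u_j$ maximizes $\#\varphi_j$. Otherwise Step 2 would provide a gain of at least $\eta^{13n}/2$, which exceeds any change in $\mathcal R$.

Finally, suppose that machine $e$ generates $C_m$ within a polynomial number $t(m)$ of steps. Then $j=\langle e,m,t(m)\rangle$ is polynomial in $m$. Simulate $M$ to the end of phase $j$ to obtain $n$ and the cells of $u_j$. Query $\mathcal U$ at this $n$, sort the individuals by $<$, and read $u_j$ from Val. The finitely many small cases are solved directly. ∎

A *tally language* is a subset of $\{1\}^*$. All tally languages in NP belong to P if and only if $\mathrm E=\mathrm{NE}$, where E and NE are deterministic and nondeterministic time $2^{O(n)}$ (Book, 1974).

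**Corollary 4.**

*(i) The network $\mathcal U$ is liftable if and only if every network is liftable, with any arities, quantifiers and number of variables.*

*(ii) If $\mathcal U$ is liftable, then every tally language in $\mathrm{NP}^{\mathrm{PP}}$ is in P. In particular, $\mathrm E=\mathrm{NE}$.*

*(iii) If $\mathcal U$ is not liftable, then the set of liftable soft two-variable networks is not recursively enumerable.*

*Proof.* (i) Fix any network. After multiplication by a common denominator, the weight of a world is an integer computable in polynomial time. Let a circuit accept a world together with any nonnegative integer smaller than this weight. Its count is proportional to $Z(G)$, so Theorem 3 applies. The converse is immediate.

(ii) It is $\mathrm{NP}^{\mathrm{PP}}$-complete to decide whether a Boolean formula $\psi(u,v)$ has some $u$ with $\#\psi(u)>2^{|v|-1}$ (Littman et al., 1998). Reduce $1^m$ to such a formula. Add a max bit $b$, and build a circuit whose count is $2\#\psi(u)$ when $b=1$ and $2^{|v|}+1$ when $b=0$. In every maximizer, $b$ is the answer.

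(iii) Given a machine $e$, modify $M$ so that it first simulates $e$ on a blank tape and starts its phases only if $e$ halts. The resulting network $\mathcal U_e$ is computable from $e$. If $e$ halts, then $\mathcal U_e$ has the property in Theorem 3, so it is not liftable.

If $e$ does not halt, nothing is printed, and $Z$ does not depend on Val in a valid configuration. By (3), all valid configurations are optimal for large $n$, and one can be constructed by simulation. Thus $\mathcal U_e$ is liftable exactly when $e$ does not halt. ∎

**Remark 1.** Under the hypothesis of (iii), any sound and effective system of lifting rules must miss some liftable two-variable networks.

**Remark 2.** Binary max predicates are necessary for hardness. If all max predicates are unary, there are polynomially many configurations up to renaming, and each can be evaluated by grouping (1) according to the counts of the states.

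## 4 A Variational Approximation for Marginal MAP

Exact solutions may have to encode a computation. We now show that nearly optimal solutions always have a simple form.

### 4.1 Block Free Energy

The optimal log-value of a marginal MAP problem is the maximum, over joint distributions, of the expected log-weight plus the entropy of the sum variables given the max variables (Liu and Ihler, 2013). We use the case in which the max variables are fixed, which is the Gibbs variational principle. We restrict it to distributions that are exchangeable within blocks.

Fix a two-variable network and let $B=q+1+q|\Gamma|^{q+1}$.

**Definition 4.1.** A *plan* consists of nonnegative integers $N(k,s)$, for $1\le k\le B$ and $s\in S$, that sum to $n$, together with colors $\gamma_{kl}$ for $k\le l$. Block $k$ contains $N_k=\sum_sN(k,s)$ consecutive individuals. A pair $i<j$ in blocks $k\le l$ receives color $\gamma_{kl}$.

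With $0\log0=0$, the *block free energy* of a plan is
$$
\begin{aligned}
F(N,\gamma)={}&\sum_{k,s}N(k,s)\log w(s)+\sum_{k<l}\sum_{s,t}N(k,s)N(l,t)\log W_{\gamma_{kl}}(s,t)\\
&+\frac12\sum_k\sum_{s,t}N(k,s)\big(N(k,t)-\mathbf 1[s=t]\big)\log W_{\gamma_{kk}}(s,t)+\mathrm{Ent}(N),
\end{aligned}
$$
where
$$\mathrm{Ent}(N)=\sum_{k,s}N(k,s)\log\frac{N_k}{N(k,s)}$$
is $n$ times the conditional entropy of the state given the block. Let $\Phi_n$ be the maximum of $F$ over all plans.

> **Algorithm 1: Block Optimization for Marginal MAP**
>
> 1. Enumerate all plans and select one that maximizes $F$.
> 2. Return the configuration $\hat G$ given by its colors.

There are $O(n^{Bq})$ plans, and each $e^{2F}$ is a rational number of polynomial length. The algorithm therefore runs in polynomial time.

### 4.2 Approximation Guarantees

Put $W^*(s,t)=\max_cW_c(s,t)$. Call a network *flat* if $W_c(s,t)\in\{0,W^*(s,t)\}$ for all $c,s,t$. This holds, for instance, when the sum predicates are unary and binary predicates occur only in hard constraints.

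The analysis needs a combinatorial lemma. A *list* is a nonempty subset of $S$.

**Lemma 5.** *Let $\mathcal F\subseteq S^m$, $r\ge1$ and $M=r2^q$. Then $\mathcal F$ has a partition into at most $(2^qm+1)^M$ parts. Each part $\mathcal P$ has a set $J$ of at most $M$ coordinates and lists $(L_j)_{j\in J}$ with the following properties.*

*(i) Every element of $\prod_{j\in J}L_j$ is the restriction of a member of $\mathcal F$.*

*(ii) Let $\Lambda$ be the set of lists that occur $r$ times among the $L_j$. For each $j\notin J$ and $\rho\in\mathcal P$, the set $\{\rho'_j:\rho'\in\mathcal P,\ \rho'_{<j}=\rho_{<j}\}$ is contained in a member of $\Lambda$.*

*Proof.* We build a tree by processing the coordinates from $m$ down to 1. A node at level $j$ holds a set $\mathcal H\subseteq S^j$ of prefixes and a *record*, which assigns lists to some coordinates above $j$. The root holds $\mathcal F$ and the empty record.

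At such a node, put $L(h)=\{s:(h,s)\in\mathcal H\}$ for $h\in S^{j-1}$, and discard $h$ if this set is empty. If $L(h)$ already occurs $r$ times in the record, send $h$ to the child with the unchanged record. Otherwise send it to the child whose record also assigns $L(h)$ to $j$.

By induction, any prefix at a node and any selection of values from its recorded lists extend jointly to a member of $\mathcal F$. At level 0 this gives (i).

Each member of $\mathcal F$ follows one path, and the leaves define the parts. A path is determined by its final record, which has at most $M$ entries. This bounds the number of parts. If $j\notin J$, the set in (ii) is contained in the list $L(\rho_{<j})$ computed on that path, and this list had already been recorded $r$ times. ∎

**Theorem 6.** *For every two-variable network and every $n\ge2$ with $Z_n^*>0$,*
$$
\Phi_n-Bq\log(n+1)\ \le\ \log Z(\hat G)\ \le\ \log Z_n^*\ \le\ \Phi_n+O(\log^2n).
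$$
*For flat networks, the last error is $O(\log n)$. Thus Algorithm 1 has approximation ratio $n^{O(\log n)}$ in general and $n^{O(1)}$ on flat networks.*

*Proof (sketch).* Appendix A has the full argument. The first inequality follows by permuting the states uniformly within blocks. For the last, we fix the states of an exceptional set of individuals and replace the other pair weights by random hard constraints. Lemma 5 splits the surviving assignments into $n^{O(\log n)}$ parts. In each part, any two frequently recorded lists can be joined by a color that is optimal for all their states. The entropy of the part can then be reproduced with $q+1$ blocks. ∎

**Remark.** The error $O(\log n)$ in $\Phi_n$ cannot be improved on flat networks. In Example 1, a block containing both values of $H$ makes $F=-\infty$. Hence $\Phi_n=0$, whereas $\log Z_n^*=\log(n+1)$.

## 5 Limits of Approximation

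The gap in the proof of Theorem 3 is exponentially small. Hard constraints allow an inverse polynomial gap. We use the following result of Gottesman and Irani (2013). There is a fixed finite tile set, with adjacency rules and a tile required in all four corners, for which deciding whether the $n\times n$ square can be tiled is NEXP-complete when $n$ is given in binary.

**Proposition 7.** *Unless $\mathrm{EXP}=\mathrm{NEXP}$, there is a flat two-variable network for which no polynomial-time algorithm approximates $Z_n^*$ within a factor $1+n^{-4}$, or finds a configuration within that factor of optimal.*

*Proof.* Let $\Theta$ express these tiling rules as in Section 2.3. Use the states $0$, $(*,0)$, $(*,1)$ and $(p,r)$, where $p$ is now a structure on $\{0,1,2\}$ that *satisfies* $\Theta$ and $r\in\{0,1,2\}$. Put $\epsilon(0)=1$, $\epsilon(*,r)=8$ and $\epsilon(p,r)=4$. All individual weights are 1, except that $w(*,0)=1/4$.

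Set $W_c(s,t)=\epsilon(s)\epsilon(t)$ in the following cases, and zero otherwise:

- one of the states is $0$;
- the states are $(*,0)$ and $(*,1)$, and Next holds in exactly one direction in $c$;
- the states are $(p,r)$ and $(p,r')$ with $r\ne r'$, and $c$ is the color of $(r,r')$ in $p$.

This network is flat. Assignments with three states of the form $(p,r)$ count the ordered triples that satisfy $\Theta$. Those with two starred states contribute $\mathrm{succ}(G)/2$. Both counts carry the factor $64^{n-1}$, and all other assignments have total weight $O(n^216^{n})$. Therefore, uniformly in $G$,
$$Z(G)=64^{n-1}\big(n(n-1)(n-2)+\mathrm{score}(G)+o(1)\big).$$
A valid configuration exists exactly when the square can be tiled. By Lemma 2, either kind of approximation decides this for large $n$. Time polynomial in $n$ is exponential in the binary length of $n$. ∎

## 6 Conclusion and Further Directions

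Two logical variables guarantee liftability for summation and for maximization separately, yet their combination is as hard as unrestricted relational marginal MAP. For quantifier-free networks, a constant number of blocks still comes within a quasi-polynomial factor of the optimum.

We have not determined the best approximation ratio, which lies between the bounds of Proposition 7 and Theorem 6. Other open directions are a polynomial ratio for all soft networks, an extension of Theorem 6 to existential quantifiers, and a practical replacement for the enumeration in Algorithm 1.

## Appendix A. Proof of Theorem 6

**Lower bound.** Since $Z_n^*>0$, some assignment of states has positive weight. Grouping its individuals by state and using colors that attain $W^*$ gives a plan with finite $F$.

Take any plan with finite $F$, and let $\sigma$ be uniform among the assignments with counts $N(k,s)$. Each such assignment has positive weight. Hence the colors agree on the atoms they share, and they define a configuration $G$.

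The expected log-weight of $\sigma$ is $F-\mathrm{Ent}(N)$. By the standard lower bound on multinomial coefficients, its entropy is at least $\mathrm{Ent}(N)-Bq\log(n+1)$. The variational principle gives $\log Z(G)\ge F-Bq\log(n+1)$.

**Upper bound.** It suffices to treat large $n$. Fix any configuration $G$ and put
$$D_{ij}(s,t)=W_{c_{ij}}(s,t)/W^*(s,t)\in[0,1],$$
with $0/0=0$. Choose $\lambda>0$, depending only on the network, such that every such ratio below 1 is at most $e^{-\lambda}$. Set
$$K=\lceil 8\lambda^{-1}\log(qn)\rceil,\qquad r=2K,\qquad M=r2^q,$$
except that $K=1$ for flat networks. We prove that $\log Z(G)\le\Phi_n+O(K\log n)$.

Consider only assignments $\sigma$ of positive weight. That weight equals
$$e^{E(a)}\prod_{i<j}D_{ij}(\sigma_i,\sigma_j),$$
where $e^{E(a)}=\prod_iw(\sigma_i)\prod_{i<j}W^*(\sigma_i,\sigma_j)$ depends only on the vector $a$ of state counts.

Call two lists $L,L'$, possibly equal, *compatible* if some color $c$ satisfies $W_c=W^*>0$ on $L\times L'$.

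**I) Exceptional individuals.** Call a pair *defective* if $D_{ij}(\sigma_i,\sigma_j)<1$, and let $d(X)$ count the defective pairs inside a set $X$. For each $\sigma$, choose a set $T_0$ that maximizes
$$\lambda\, d(T_0)-2|T_0|\log(qn).$$
Comparison with the empty set gives $e^{-\lambda d(T_0)}\le(qn)^{-2|T_0|}$. If $X$ is disjoint from $T_0$ and $|X|=2K$, comparison with $T_0\cup X$ gives
$$d(X)\le K^2/2.\tag{4}$$
In a flat network there are no defective pairs, so $T_0=\emptyset$ and (4) still holds.

Enlarge $T_0$ to $T$ by adding every individual whose state occurs at most $M$ times outside $T_0$. Then $|T|\le|T_0|+qM$. Let $U$ be the complement of $T$, and $b$ the vector of state counts on $U$. Every nonzero entry of $b$ exceeds $M$, and
$$\prod_{i<j\text{ in }T}D_{ij}(\sigma_i,\sigma_j)\le(qn)^{2qM-2|T|}.\tag{5}$$

Group the assignments into classes according to $(T,\sigma_T,b)$. At most $(n+1)^q(qn)^t$ classes have $|T|=t$. The right side of (5), summed over all classes, is therefore $e^{O(K\log n)}$.

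Fix a class. It determines $a$ and the functions $g_j(s)=\prod_{i\in T}D_{ij}(\sigma_i,s)$ for $j\in U$. It remains to prove that
$$
e^{E(a)}\sum_{\sigma\text{ in the class}}\ \prod_{j\in U}g_j(\sigma_j)\prod_{i<j\text{ in }U}D_{ij}(\sigma_i,\sigma_j)\le e^{\Phi_n+O(K\log n)}.\tag{6}
$$
If $U$ is empty, this follows by using one block per state. Assume from now on that it is not.

**II) Random hard constraints.** We use auxiliary randomness in the manner of Edwards and Sokal (1988). For each $i<j$ in $U$ and each $s,t\in S$, *keep* the entry $(i,s;j,t)$ independently with probability $D_{ij}(s,t)$. We identify this entry with $(j,t;i,s)$.

Let $\mathcal F$ consist of the $\rho\in S^U$ that have counts $b$, satisfy $\prod_jg_j(\rho_j)>0$, and use only kept entries. For $\sigma$ in the class,
$$\Pr[\sigma_U\in\mathcal F]=\prod_{i<j\text{ in }U}D_{ij}(\sigma_i,\sigma_j).$$

Call an outcome *bad* if there are incompatible lists $L,L'$ and disjoint sets $X,Y\subseteq U$ of size $K$ such that all entries with $i\in X$, $s\in L$, $j\in Y$ and $t\in L'$ are kept. Otherwise call it *good*.

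Fix such $L,L',X,Y$, and condition on $\sigma_U\in\mathcal F$. By incompatibility, every pair in $X\times Y$ has an entry in $L\times L'$ whose keeping probability is at most $e^{-\lambda}$. By (4), at least $K^2/2$ of these pairs are not defective. For them, the chosen entry differs from $(\sigma_i,\sigma_j)$ and is unaffected by the conditioning. Hence
$$
\Pr[\text{bad}\mid\sigma_U\in\mathcal F]\le4^qn^{2K}e^{-\lambda K^2/2}\le4^qn^{-2}\le\tfrac12 .
$$
In a flat network the chosen entries are never kept, so the probability of a bad outcome is zero.

In either case, the sum in (6) is at most
$$2\,\mathbb E\Big[\mathbf 1[\text{good}]\sum_{\rho\in\mathcal F}\prod_{j\in U}g_j(\rho_j)\Big].$$

Fix a good outcome and apply Lemma 5 to $\mathcal F$. It gives $e^{O(K\log n)}$ parts. For any part, two lists in its family $\Lambda$, equal or not, are recorded on two disjoint sets of $K$ coordinates. By Lemma 5(i), all the corresponding entries are kept. Since the outcome is good, the two lists are compatible.

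It now suffices to show, for each nonempty part $\mathcal P$, that
$$
E(a)+\log Y_{\mathcal P}\le\Phi_n+O(K+\log n),\qquad
Y_{\mathcal P}=\sum_{\rho\in\mathcal P}\prod_{j\in U}g_j(\rho_j).\tag{7}
$$

**III) Reduction to finitely many blocks.** Draw $\rho\in\mathcal P$ with probability proportional to $\prod_jg_j(\rho_j)$. Let $p_j$ be the conditional distribution of $\rho_j$ given $\rho_{<j}$. The chain rule for the entropy $H$ gives
$$
\log Y_{\mathcal P}=\sum_{j\in U}\mathbb E\big[H(p_j)+\langle p_j,\log g_j\rangle\big],\qquad
\sum_{j\in U}\mathbb E\,p_j=b.
$$

For $j\notin J$, Lemma 5(ii) shows that $p_j$ is supported in a member of $\Lambda$. For $j\in J$, replace $p_j$ by the point mass at $\rho_j$. These replacements preserve the expectations of all linear terms and lose at most $M\log q$ in entropy. The state $\rho_j$ occurs more than $M\ge|J|$ times in $\rho$, so it also occurs outside $J$. The point mass is therefore supported in a member of $\Lambda$ as well.

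Thus, for some $y\ge\log Y_{\mathcal P}-M\log q$, the vector $(b,y)/|U|$ is a convex combination of points
$$\big(p,\ H(p)+\langle p,\log g_j\rangle\big),$$
where $p$ is supported in a member of $\Lambda$ and $g_j>0$ on the support of $p$. These points lie in an affine space of dimension $q$. By Carathéodory's theorem, $q+1$ of them suffice.

Denote their distributions by $p^k$, their indices by $j_k$ and their coefficients by $\alpha_k$. Put $x(k,s)=|U|\alpha_kp^k(s)$. Then
$$
\sum_kx(k,s)=b_s,\qquad y=\mathrm{Ent}(x)+\sum_{k,s}x(k,s)\log g_{j_k}(s).
$$

For each $s$, the polytope defined by $\lfloor x(k,s)\rfloor\le N(k,s)\le\lceil x(k,s)\rceil$ and $\sum_kN(k,s)=b_s$ has integral vertices. Choose a vertex that does not decrease the linear term in $y$. Zero entries remain zero. Each entry and row sum moves by $O(1)$ within $[0,n]$, so $\mathrm{Ent}(N)\ge\mathrm{Ent}(x)-O(\log n)$.

**IV) The plan.** Use $q+1$ blocks with counts $N(k,\cdot)$. Divide $T$ into at most $q|\Gamma|^{q+1}$ further blocks according to the value of $(\sigma_i,c_{ij_1},\dots,c_{ij_{q+1}})$. Assign colors as follows, reversing them when the order of the blocks requires it:

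- Within and between the first $q+1$ blocks, use colors that witness the compatibility of their lists.
- Within and between the blocks of $T$, use colors that attain $W^*$ on their fixed states.
- Between the block containing $i\in T$ and block $k\le q+1$, use $c_{ij_k}$.

This plan has state counts $a$, and only pairs of the third kind can have weight below $W^*$. Therefore
$$
\Phi_n\ \ge\ E(a)+\sum_{k,s}N(k,s)\log g_{j_k}(s)+\mathrm{Ent}(N)\ \ge\ E(a)+\log Y_{\mathcal P}-O(K+\log n).
$$
This proves (7), and with it (6) and the theorem. ∎
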